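\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}

\newcommand{\scal}[2]{\left\langle{#1}\mid{#2}\right\rangle}
\newcommand{\HH}{\mathcal H}
\newcommand{\FF}{\mathcal F}
\newcommand{\NN}{\mathbb N}
\newcommand{\E}{\mathsf E}
\newcommand{\TT}{\mathbf T}
\newcommand{\WW}{\mathbf W}
\DeclareMathOperator{\zer}{zer}
\DeclareMathOperator{\gra}{gra}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\Id}{Id}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\renewcommand\theenumi{(\roman{enumi})}
\renewcommand\labelenumi{\theenumi}

\title{A short convergence proof for the stochastic reflected
forward-backward splitting algorithm}
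\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Nguyen and V\~u on the almost sure
convergence of the stochastic reflected forward-backward method for the sum of a
maximally monotone operator and a monotone, $\mu$-Lipschitzian operator. The
proof needs fewer assumptions. For weak convergence, the step-size bound
$(\sqrt2-1)/\mu$ is replaced by the optimal bound $1/(2\mu)$. For strong
convergence, the domain may be unbounded and the step sizes need not decrease.
The $\mathcal O(\log(n)/n)$ rate in the strongly monotone case follows in a few
more lines.
\end{abstract}

\noindent{\bf Keywords:} monotone inclusion, operator splitting, reflected
method, stochastic approximation, almost sure convergence

\noindent{\bf Mathematics Subject Classifications (2020):} 47H05, 47J25, 65K15,
90C15

\section{Introduction}

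Variational inequalities, saddle point problems and composite convex programs
can often be written in the form
\begin{equation}\label{e:prob}
\text{find $\overline x\in\HH$ such that}\quad 0\in(A+B)\overline x,
\end{equation}
where $\HH$ is a separable real Hilbert space, $A\colon\HH\to2^\HH$ is maximally
monotone, and $B\colon\HH\to\HH$ is monotone and $\mu$-Lipschitzian with
$\mu>0$. Tseng's method \cite{Tseng} solves \eqref{e:prob} with two evaluations
of $B$ per step. One evaluation is enough for the forward-reflected-backward
method of Malitsky and Tam \cite{MT},
\begin{equation}\label{e:FRB}
x_{n+1}=(\Id+\gamma A)^{-1}(x_n-2\gamma Bx_n+\gamma Bx_{n-1}),
\end{equation}
which converges for $0<\gamma<1/(2\mu)$. It is also enough for the reflected
forward-backward method
\begin{equation}\label{e:RFB}
x_{n+1}=(\Id+\gamma A)^{-1}(x_n-\gamma By_n),\qquad y_n=2x_n-x_{n-1},
\end{equation}
whose convergence for $0<\gamma<(\sqrt2-1)/\mu$ was proved by Malitsky \cite{Mal}
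for variational inequalities and by Cevher and V\~u \cite{CV} in general; see
also \cite{TN}. Stochastic versions of \eqref{e:RFB} were studied by Cui and
Shanbhag \cite{CS} for variational inequalities and by Nguyen and V\~u \cite{NV}
for \eqref{e:prob}. The main result of the latter paper, \cite[Theorem~3.5]{NV},
gives almost sure weak convergence when the variances are summable, and almost
sure strong convergence for square summable step sizes under uniform
monotonicity.

Our aim is a simpler proof of this theorem. It rests on two observations.
First, the proofs in \cite{Mal,CV,NV} have to control the term
$\scal{By_n-By_{n-1}}{x_{n+1}-y_n}$. Its two factors involve different
increments, and converting one into the other costs a weighted estimate, which
is where $\sqrt2-1$ comes from. If the monotonicity inequality for $A$ at two
consecutive iterates is given twice its usual weight, this term becomes
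\[
\scal{By_n-By_{n-1}}{y_{n+1}-y_n}.
\]
Now both factors involve increments of the same sequence, and the Lipschitz bound
telescopes directly, as it does for \eqref{e:FRB} in \cite{MT}. Second, for
square summable step sizes, neither term needs to appear. Two applications of
Young's inequality to a one-step identity give both the strong convergence and
the rate of \cite[Theorem~3.8]{NV}.

Section~\ref{s:nota} collects the standard facts that we use.
Section~\ref{s:main} contains the algorithm, the proofs, and a comparison with
earlier arguments. The primal-dual gap estimate of \cite[Section~4]{NV} is a
separate result, which we do not discuss.

\section{Notation and Background}\label{s:nota}

The scalar product and the norm of $\HH$ are $\scal{\cdot}{\cdot}$ and
$\|\cdot\|$. For $M\colon\HH\to2^\HH$, we write $\dom M$, $\gra M$ and $\zer M$
for its domain, graph and set of zeros, and $J_M=(\Id+M)^{-1}$ for its resolvent.

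\begin{definition}
A monotone operator $M$ is uniformly monotone at $x\in\dom M$ if, for some
increasing $\phi\colon[0,+\infty[\,\to[0,+\infty]$ vanishing only at $0$,
\[
(\forall u\in Mx)(\forall(y,v)\in\gra M)\quad
\scal{x-y}{u-v}\ge\phi(\|x-y\|).
\]
It is $\nu$-strongly monotone, where $\nu>0$, if this holds at every
$x\in\dom M$ with $\phi(t)=\nu t^2$.
\end{definition}

For $\gamma>0$, the resolvent $J_{\gamma A}$ is defined on all of $\HH$ and is
nonexpansive. The operator $A+B$ is maximally monotone, so its graph is
sequentially closed in $\HH^{\rm weak}\times\HH^{\rm strong}$
\cite[Corollary~25.5 and Proposition~20.38]{BC}. We assume throughout that
$\zer(A+B)\ne\varnothing$. This is implicit in \cite{NV}, and it is automatic
when $\dom A$ is bounded or $A$ is strongly monotone
\cite[Chapters~21 and~22]{BC}.

Random variables are defined on a probability space $(\Omega,\FF,\mathsf P)$
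with a filtration $(\FF_n)_{n\in\NN}$. We use $\E[Z|\FF_n]$ in the usual extended
sense, for $Z\ge0$ or for $Z$ such that $\E[|Z|\,|\FF_n]<+\infty$ almost surely
(a.s.).

\begin{lemma}[{\cite[Theorem~1]{RS}}]\label{l:RS}
For every $n\in\NN$, let $z_n,\xi_n,\zeta_n,t_n$ be $\FF_n$-measurable and
$[0,+\infty[$-valued. Suppose that, a.s., $\sum_n(t_n+\zeta_n)<+\infty$ and
\[
(\forall n\in\NN)\quad \E[z_{n+1}|\FF_n]+\xi_n\le(1+t_n)z_n+\zeta_n.
\]
Then, a.s., $(z_n)_{n\in\NN}$ has a finite limit and $\sum_n\xi_n<+\infty$.
\end{lemma}

The next two lemmas are also well known; for the second, see
\cite[Proposition~2.3]{CP}. We include their proofs for completeness.

\begin{lemma}\label{l:sum}
Let $(\xi_n)_{n\in\NN}$ be nonnegative random variables, not necessarily adapted.
If $\sum_n\E[\xi_n|\FF_n]<+\infty$ a.s., then $\sum_n\xi_n<+\infty$ a.s.
\end{lemma}

\begin{proof}
The event $\Omega_{n,k}=\{\sum_{j\le n}\E[\xi_j|\FF_j]\le k\}$ lies in $\FF_n$, so
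$\E[\sum_n1_{\Omega_{n,k}}\xi_n]=\E[\sum_n1_{\Omega_{n,k}}\E[\xi_n|\FF_n]]\le k$.
Hence $\sum_n\xi_n<+\infty$ a.s.\ on $\bigcup_{k\in\NN}\bigcap_n\Omega_{n,k}$,
which has probability one.
\end{proof}

\begin{lemma}\label{l:opial}
Let $C\subset\HH$ be nonempty and let $(x_n)_{n\in\NN}$ be $\HH$-valued random
variables. Suppose that $(\|x_n-x\|)_{n\in\NN}$ converges a.s.\ for each $x\in C$
and that, a.s., all weak sequential cluster points of $(x_n)_{n\in\NN}$ lie in
$C$. Then $(x_n)_{n\in\NN}$ converges weakly a.s.\ to a $C$-valued random
variable.
\end{lemma}

\begin{proof}
Outside a single null set, $(\|x_n-x\|)_{n\in\NN}$ converges for all $x$ in a
countable dense subset of $C$, hence for all $x\in C$ by the triangle inequality.
The deterministic case of the statement, which is Opial's lemma
\cite[Lemma~2.47]{BC}, therefore applies to almost every path. The limit is
weakly measurable, hence measurable since $\HH$ is separable.
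\end{proof}

\section{Algorithm and convergence}\label{s:main}

The method under study is \cite[Algorithm~3.1]{NV}.

\begin{algorithm}\label{a:main}
Take step sizes $\gamma_n>0$ and square integrable $\HH$-valued random variables
$x_{-1},x_0$. With $\FF_n=\sigma(x_0,\dots,x_n)$, iterate
\begin{equation}\label{e:algo}
(\forall n\in\NN)\quad
\left\lfloor
\begin{array}{l}
y_n=2x_n-x_{n-1}\\
\text{choose $r_n$ such that }\E[r_n|\FF_n]=By_n\\
x_{n+1}=J_{\gamma_nA}(x_n-\gamma_nr_n).
\end{array}
\right.
\end{equation}
\end{algorithm}

We set
\[
\lambda_n=1/\gamma_n,\qquad d_n=x_n-x_{n-1},\qquad e_n=r_n-By_n,\qquad
\sigma_n^2=\E[\|e_n\|^2|\FF_n].
\]
We assume that $\sigma_n^2<+\infty$ a.s., as is the case in each theorem below.
Given $x\in\zer(A+B)$, we also set
\begin{equation}\label{e:p}
b_n=By_n-Bx,\qquad p_{n+1}=-\lambda_nd_{n+1}-b_n-e_n\in Ax_{n+1}+Bx,
\end{equation}
where the inclusion restates the last line of \eqref{e:algo}. Since
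$0\in Ax+Bx$, the monotonicity of $A$ and $B$ shows that both terms of
\begin{equation}\label{e:eps}
\epsilon_n=\scal{p_{n+1}}{x_{n+1}-x}+\scal{b_n}{y_n-x}
\end{equation}
are nonnegative. Substitute \eqref{e:p} into \eqref{e:eps}, and use
$x_{n+1}-y_n=d_{n+1}-d_n$ and
$2\scal{d_{n+1}}{x_{n+1}-x}=\|x_{n+1}-x\|^2+\|d_{n+1}\|^2-\|x_n-x\|^2$. This gives
the identity
\begin{multline}\label{e:id}
\lambda_n\|x_{n+1}-x\|^2+\lambda_n\|d_{n+1}\|^2+2\scal{b_n}{d_{n+1}-d_n}
+2\epsilon_n\\
=\lambda_n\|x_n-x\|^2-2\scal{e_n}{d_{n+1}}-2\scal{e_n}{x_n-x},
\end{multline}
whose last term has conditional expectation $0$ given $\FF_n$.

We draw two lemmas from \eqref{e:id}. The first is a pathwise estimate, used for
the weak convergence.

\begin{lemma}\label{l:T}
Let $x\in\zer(A+B)$ and let $(\gamma_n)_{n\in\NN}$ be nondecreasing in
$\left]0,1/(2\mu)\right]$. For $n\ge1$, set $w_n=y_n-y_{n-1}=2d_n-d_{n-1}$,
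$\tau_n=3\lambda_n-2\lambda_{n-1}-2\mu$, and
\[
\TT_n=\lambda_n\|x_n-x\|^2+2(\lambda_{n-1}-\mu)\|d_n\|^2+\mu\|w_n\|^2
+2\scal{b_{n-1}}{d_n}.
\]
Then $\TT_n\ge\mu\|x_n-x\|^2$ and
\begin{equation}\label{e:T}
\TT_{n+1}+\tau_n\|d_{n+1}\|^2
\le\TT_n+2\scal{2e_{n-1}-3e_n}{d_{n+1}}-2\scal{e_n}{x_n-x}.
\end{equation}
\end{lemma}

\begin{proof}
The monotonicity of $A$ gives $4\scal{p_n-p_{n+1}}{d_{n+1}}\le0$, that is,
\begin{equation}\label{e:mono}
4\scal{\lambda_nd_{n+1}-\lambda_{n-1}d_n}{d_{n+1}}+4\scal{b_n-b_{n-1}}{d_{n+1}}
\le4\scal{e_{n-1}-e_n}{d_{n+1}}.
\end{equation}
We add \eqref{e:mono} to \eqref{e:id}. Since $2d_{n+1}=w_{n+1}+d_n$ and
$\|b_n-b_{n-1}\|\le\mu\|w_n\|$, the terms containing $b_n$ or $b_{n-1}$ sum to
\begin{multline}\label{e:b}
2\scal{b_n}{d_{n+1}}-2\scal{b_{n-1}}{d_n}+2\scal{b_n-b_{n-1}}{w_{n+1}}\\
\ge2\scal{b_n}{d_{n+1}}-2\scal{b_{n-1}}{d_n}-\mu\|w_n\|^2-\mu\|w_{n+1}\|^2.
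\end{multline}
Expanding the squares shows that the first term of \eqref{e:mono} equals
\begin{multline*}
2\mu\|w_{n+1}\|^2+(4\lambda_n-2\lambda_{n-1}-4\mu)\|d_{n+1}\|^2
-2(\lambda_{n-1}-\mu)\|d_n\|^2\\
+2(\lambda_{n-1}-2\mu)\|d_{n+1}-d_n\|^2.
\end{multline*}
We discard the last summand and $2\epsilon_n$, both of which are nonnegative. The
total coefficient of $\|d_{n+1}\|^2$ is then
$5\lambda_n-2\lambda_{n-1}-4\mu=2(\lambda_n-\mu)+\tau_n$, and \eqref{e:T} follows
because $\lambda_{n+1}\le\lambda_n$.

For the lower bound, $d_n=y_n-x_n$ gives $\scal{By_n-Bx_n}{d_n}\ge0$. Hence
\begin{align*}
2\scal{b_{n-1}}{d_n}&\ge2\scal{By_{n-1}-By_n}{d_n}+2\scal{Bx_n-Bx}{d_n}\\
&\ge-\mu\|w_n\|^2-\mu\|x_n-x\|^2-2\mu\|d_n\|^2,
\end{align*}
and so $\TT_n\ge(\lambda_n-\mu)\|x_n-x\|^2+2(\lambda_{n-1}-2\mu)\|d_n\|^2
\ge\mu\|x_n-x\|^2$.
\end{proof}

The second lemma holds for arbitrary step sizes. It is used for the strong
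convergence and for the rate.

\begin{lemma}\label{l:W}
Let $x\in\zer(A+B)$ and set $\WW_n=\|x_n-x\|^2+\frac14\|d_n\|^2$. Then, for
$n\ge1$,
\begin{equation}\label{e:W}
\E\big[\WW_{n+1}+\tfrac12\|d_{n+1}\|^2+2\gamma_n\epsilon_n\,\big|\,\FF_n\big]
\le(1+40\mu^2\gamma_n^2)\WW_n+4\gamma_n^2\sigma_n^2\quad\text{a.s.}
\end{equation}
\end{lemma}

\begin{proof}
Multiply \eqref{e:id} by $\gamma_n$ and insert
\[
-2\gamma_n\scal{b_n+e_n}{d_{n+1}}\le\tfrac14\|d_{n+1}\|^2
+4\gamma_n^2\|b_n+e_n\|^2,\qquad
2\gamma_n\scal{b_n}{d_n}\le\tfrac14\|d_n\|^2+4\gamma_n^2\|b_n\|^2.
\]
Then take conditional expectations, using
$\E[\|b_n+e_n\|^2|\FF_n]=\|b_n\|^2+\sigma_n^2$ and
$\|b_n\|^2\le\mu^2(\|x_n-x\|+\|d_n\|)^2\le5\mu^2\WW_n$.
\end{proof}

\begin{theorem}\label{t:main}
Let $(x_n)_{n\in\NN}$ be generated by Algorithm~\ref{a:main}.
\begin{enumerate}
\item\label{t:i} Suppose that $(\gamma_n)_{n\in\NN}$ is nondecreasing, that
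$\gamma=\sup_n\gamma_n<1/(2\mu)$, and that $\sum_n\sigma_n^2<+\infty$ a.s. Then
$(x_n)_{n\in\NN}$ converges weakly a.s.\ to a $\zer(A+B)$-valued random variable.
\item\label{t:ii} Suppose that $A$ or $B$ is uniformly monotone at some
$\overline x\in\zer(A+B)$, that
$(\gamma_n)_{n\in\NN}\in\ell_2(\NN)\setminus\ell_1(\NN)$, and that
$\sum_n\gamma_n^2\sigma_n^2<+\infty$ a.s. Then $\overline x$ is the only solution
of \eqref{e:prob}, and $\|x_n-\overline x\|\to0$ a.s.
\end{enumerate}
\end{theorem}

\begin{proof}
\ref{t:i}: Set $s_n=\E[\|e_{n-1}\|^2|\FF_n]$ for $n\ge1$. Since
$\E[\|e_n\|^2+s_{n+1}|\FF_n]=2\sigma_n^2$, Lemma~\ref{l:sum} gives $e_n\to0$ and
$\sum_ns_n<+\infty$ a.s.

Let $x\in\zer(A+B)$. As $\tau_n\to1/\gamma-2\mu>0$, there are $\delta>0$ and
$n_0\ge2$ such that $\tau_n\ge2\delta$ for $n\ge n_0$. For these $n$, the variable
$\TT_n$ is $\FF_n$-measurable, and
\[
2\scal{2e_{n-1}-3e_n}{d_{n+1}}\le\delta\|d_{n+1}\|^2
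+13\delta^{-1}(\|e_{n-1}\|^2+\|e_n\|^2).
\]
Thus \eqref{e:T} yields
\[
(\forall n\ge n_0)\quad
\E\big[\TT_{n+1}+\delta\|d_{n+1}\|^2\,\big|\,\FF_n\big]
\le\TT_n+13\delta^{-1}(s_n+\sigma_n^2).
\]
By Lemmas~\ref{l:RS} and~\ref{l:sum}, a.s., $(\TT_n)$ converges and $d_n\to0$.

Consider a path on which these two properties hold and $e_n\to0$. Since
$\TT_n\ge\mu\|x_n-x\|^2$, the sequence $(x_n)$ is bounded, and so is $(b_n)$. As
$d_n\to0$ and $w_n\to0$, we get $\TT_n-\lambda_n\|x_n-x\|^2\to0$. Because
$\lambda_n\to1/\gamma$, the sequence $(\|x_n-x\|)$ converges. Moreover, by
\eqref{e:p},
\[
(A+B)x_{n+1}\ni Bx_{n+1}-By_n-\lambda_nd_{n+1}-e_n\to0,
\]
where we used $\|Bx_{n+1}-By_n\|\le\mu\|d_{n+1}-d_n\|$. By the closedness of
$\gra(A+B)$, every weak sequential cluster point of $(x_n)$ lies in $\zer(A+B)$.
Lemma~\ref{l:opial} now gives the assertion.

\ref{t:ii}: Let $\phi$ be the modulus of uniform monotonicity and take
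$x=\overline x$ in Lemma~\ref{l:W}. By Lemmas~\ref{l:RS} and~\ref{l:sum}, a.s.,
$(\WW_n)$ converges, $d_n\to0$, and $\sum_n\gamma_n\epsilon_n<+\infty$. On such a
path, $\|x_n-\overline x\|$ and $\|y_n-\overline x\|$ have a common limit $\rho$.
If $\rho>0$, then \eqref{e:eps} gives $\epsilon_n\ge\phi(\rho/2)>0$ for all large
$n$, which is impossible since $\sum_n\gamma_n=+\infty$. Hence $\rho=0$.

Finally, let $z\in\zer(A+B)$. Then $-Bz\in Az$ and
\[
0=\scal{-Bz+B\overline x}{z-\overline x}+\scal{Bz-B\overline x}{z-\overline x}
\ge\phi(\|z-\overline x\|),
\]
so $z=\overline x$.
\end{proof}

\begin{remark}
Theorem~\ref{t:main} contains \cite[Theorem~3.5]{NV}, whose conclusions and
variance conditions are the same.
\begin{enumerate}
\item Part (i) of that theorem requires $(\gamma_n)_{n\in\NN}$ to be
nondecreasing in $\left]0,(\sqrt2-1)/\mu\right[$ with
$\inf_n(2\lambda_n-\lambda_{n-1})>(1+\sqrt2)\mu$. The first condition already
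implies $\sup_n\gamma_n<1/(2\mu)$, so the second is not needed.
\item Part (ii) of that theorem requires, in addition to our assumptions, that
$\dom A$ be bounded and that $(\gamma_n)_{n\in\NN}$ be decreasing in
$\left]0,(\sqrt2-1)/\mu\right[$.
\end{enumerate}
\end{remark}

We next recover the rate of \cite[Theorem~3.8]{NV}.

\begin{theorem}\label{t:rate}
Suppose that $A$ is $\nu$-strongly monotone and that, for some constant $c$ and
every $n\in\NN$, $\gamma_n=1/(2\nu(n+1))$ and $\sigma_n^2\le c$ a.s. Let
$\overline x$ be the solution of \eqref{e:prob}. Then
\[
\E[\|x_n-\overline x\|^2]=\mathcal O\big(\log(n+1)/(n+1)\big).
\]
\end{theorem}

\begin{proof}
Take $x=\overline x$ in Lemma~\ref{l:W} and set $u_n=(n+1)\E[\WW_n]$. The
nonexpansiveness of $J_{\gamma_0A}$ gives
$\|x_1-\overline x\|\le\|x_0-\overline x-\gamma_0(b_0+e_0)\|$, so $u_1<+\infty$.
Since $\epsilon_n\ge\nu\|x_{n+1}-\overline x\|^2$, we have
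$\frac12\|d_{n+1}\|^2+2\gamma_n\epsilon_n\ge\WW_{n+1}/(n+1)$. Taking expectations
in \eqref{e:W} and multiplying by $n+1$, we obtain
\[
(\forall n\ge1)\quad
u_{n+1}\le\Big(1+\frac{10\mu^2}{\nu^2(n+1)^2}\Big)u_n+\frac{c}{\nu^2(n+1)}.
\]
Iterating gives $u_n\le\exp(10\mu^2/\nu^2)\,(u_1+c\nu^{-2}\log n)$ for all
$n\ge1$.
\end{proof}

\begin{remark}
We close by comparing the argument with earlier ones.
\begin{enumerate}
\item The use of the resolvent step at two consecutive iterates goes back to
\cite{Mal,CV}, and the cross term $\scal{b_{n-1}}{d_n}$ already occurs in the
Lyapunov functions of \cite{CV,NV}. The telescoping of the Lipschitz bound in
\eqref{e:b} is the device used in \cite{MT} for \eqref{e:FRB}. What makes it
available for \eqref{e:RFB} is the multiplier $4$ in \eqref{e:mono}, where
\cite{CV,NV} have $2$. This removes the weighted estimate of
\cite[Lemma~3.4]{NV}, on which \cite{Mal,CV} rely as well.

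\item In \cite{NV}, the three convergence statements all pass through
\cite[Lemmas~3.3 and~3.4]{NV}, and each has its own Lyapunov function with four
or five terms. Here Theorem~\ref{t:main}\ref{t:ii} and Theorem~\ref{t:rate} use
neither \eqref{e:mono} nor a cross term, but only the two-term function $\WW_n$.
This function, with a recursion of the type \eqref{e:W}, appears in \cite{CS} for
weakly sharp variational inequalities.

\item The functions $\TT_n$ and $\WW_n$ depend on the iterates only. Those in the
proof of \cite[Theorem~3.5]{NV} also contain $r_{n-1}$, which need not be
$\sigma(x_0,\dots,x_n)$-measurable. The proofs above are valid for this
filtration, and for any larger one with respect to which the mean and variance
assumptions hold.

\item For the deterministic method \eqref{e:RFB}, inequality \eqref{e:T} reads
\[
\TT_{n+1}+(1/\gamma-2\mu)\|x_{n+1}-x_n\|^2\le\TT_n,
\]
and we obtain weak convergence for every $\gamma\in\left]0,1/(2\mu)\right[$. This
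range was known when $B$ is affine \cite{MT} or $(1/\mu)$-cocoercive \cite{CV},
and for variants with momentum or anchoring \cite{BNZ,LSWZZ}. We know of no
earlier proof for \eqref{e:RFB} with a general $B$.

\item The constant $1/(2\mu)$ cannot be improved, by an example of Shehu
\cite{Shehu}. Identify $\mathbb R^2$ with $\mathbb C$, let both $A$ and $B$ be
multiplication by $\mathrm i\mu$, and let $\gamma=1/(2\mu)$. Then \eqref{e:RFB}
reads $(2+\mathrm i)x_{n+1}=2x_n-\mathrm i(2x_n-x_{n-1})$, which has the
nonconvergent solution $x_n=(-\mathrm i)^n$.
\end{enumerate}
\end{remark}

\begin{thebibliography}{99}

\bibitem{BC} H. H. Bauschke and P. L. Combettes, \emph{Convex Analysis and
Monotone Operator Theory in Hilbert Spaces}, 2nd ed., Springer, 2017.

\bibitem{BNZ} R. I. Bo\c{t}, D.-K. Nguyen and C. Zong, Fast reflected
forward-backward algorithm: achieving fast convergence rates for convex
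optimization with linear cone constraints, arXiv:2412.11505, 2024.

\bibitem{CV} V. Cevher and B. C. V\~u, A reflected forward-backward splitting
method for monotone inclusions involving Lipschitzian operators,
\emph{Set-Valued Var. Anal.} 29 (2021), 163--174.

\bibitem{CP} P. L. Combettes and J.-C. Pesquet, Stochastic quasi-Fej\'er
block-coordinate fixed point iterations with random sweeping,
\emph{SIAM J. Optim.} 25 (2015), 1221--1248.

\bibitem{CS} S. Cui and U. V. Shanbhag, On the analysis of variance-reduced and
randomized projection variants of single projection schemes for monotone
stochastic variational inequality problems, arXiv:1904.11076, 2019.

\bibitem{LSWZZ} J. Li, D. Sun, H. Wang, L. Zhang and W. Zhao, Accelerated
reflected splitting with degenerate preconditioning for monotone inclusions,
arXiv:2611.36293, 2026.

\bibitem{Mal} Y. Malitsky, Projected reflected gradient methods for monotone
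variational inequalities, \emph{SIAM J. Optim.} 25 (2015), 502--520.

\bibitem{MT} Y. Malitsky and M. K. Tam, A forward-backward splitting method for
monotone inclusions without cocoercivity, \emph{SIAM J. Optim.} 30 (2020),
1451--1472.

\bibitem{NV} V. D. Nguyen and B. C. V\~u, Convergence analysis of the stochastic
reflected forward-backward splitting algorithm, arXiv:2102.08906, 2021.

\bibitem{RS} H. Robbins and D. Siegmund, A convergence theorem for non negative
almost supermartingales and some applications, in \emph{Optimizing Methods in
Statistics}, Academic Press, 1971, 233--257.

\bibitem{Shehu} Y. Shehu, The sharp step-size constant for one-call reflection
splittings on monotone inclusions, arXiv:2609.18373, 2026.

\bibitem{TN} Q. Tran-Dinh and N. Nguyen-Trung, Revisiting extragradient-type
methods -- Part 1: Generalizations and sublinear convergence rates,
arXiv:2409.16859, 2024.

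\bibitem{Tseng} P. Tseng, A modified forward-backward splitting method for maximal
monotone mappings, \emph{SIAM J. Control Optim.} 38 (2000), 431--446.

\end{thebibliography}
\end{document}
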